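# Optimal Exploration Regret for Contextual Linear Bandits with Active Context Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an $\epsilon$-optimal policy for a $d$-dimensional stochastic contextual linear bandit takes order $d/\epsilon^2$ samples in the worst case, even if the learner chooses the contexts. When contexts arrive passively, it also costs order $d/\epsilon$ in cumulative regret, which the participants in the experiment bear. We show that active context sampling lowers this second cost polynomially, and we determine its minimax value. Suppose the context set is a union of $J\le d/4$ convex sets on which the features are affine. For a fixed number $K$ of actions, the optimal exploration regret is $\tilde\Theta(J/\epsilon)$ if $K=2$ and $\tilde\Theta(\sqrt{Jd}/\epsilon)$ if $K\ge3$. A polynomial-time algorithm attains these rates with $\tilde O(d/\epsilon^2)$ samples, for an arbitrary unknown context distribution. Thus, on a convex context set, a $T$-round experiment can learn at the minimax rate while incurring only $\tilde O(\sqrt T)$ regret, as if there were no contexts. For growing $K$ the sample size carries a factor $K^2$, which we prove is necessary.

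## 1 INTRODUCTION

An experiment that learns a personalized decision rule has two costs. One is the number of participants. The other is the loss those participants suffer when they receive the wrong action.

*Contextual bandits* model both. There is a context set $\mathcal X$, a distribution $p$ on $\mathcal X$, and $K$ actions. Action $a$ has mean reward $f_a(x)$ in context $x$, and its *gap* is $\Delta_a(x):=\max_c f_c(x)-f_a(x)$. An exploration algorithm observes noisy rewards at pairs $(x_1,a_1),\dots,(x_T,a_T)$ and outputs a policy $\hat\pi$. Its *simple regret* and *exploration regret* are

$$R(\hat\pi):=\mathbb E_{x\sim p}\,\Delta_{\hat\pi(x)}(x),\qquad \mathrm{Reg}:=\sum_{t=1}^T\Delta_{a_t}(x_t).$$

In a *stochastic contextual linear bandit* (SCLB), the rewards follow a $d$-dimensional linear model. Under *passive context sampling*, each $x_t$ is drawn from $p$. Reaching $R(\hat\pi)\le\epsilon$ then takes $\tilde\Theta(d/\epsilon^2)$ samples and $\tilde\Theta(d/\epsilon)$ exploration regret in the worst case (Auer, 2002; Chu et al., 2011).

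Brunskill, Karmarkar and Li (2026) studied *active context sampling*, in which the learner also chooses $x_t$. They obtained better sample complexity bounds on favorable instances and noted that the minimax sample complexity does not change. Their algorithm has no guarantee on exploration regret. Yet that cost matters in the applications where contexts can be chosen:

- **Clinical trials.** A dosing study can recruit patients by their covariates. Its exploration regret measures how badly it doses them.
- **Online experiments.** A platform can target users by their profiles. Traffic may be plentiful, while showing users a worse product is expensive.

This leads to our central question.

> *How much regret must an experiment incur to learn a near-optimal policy, if it can choose its participants?*

The question may look degenerate. Brunskill et al. (2026, Appendix B.4) point out that a learner can get small cumulative regret by choosing the same context forever, and that it then fails to learn a policy for $p$. They conclude that active context sampling is meaningful only for pure exploration. We show that a learner can have the $\sqrt T$ cumulative regret of that trivial strategy and the minimax simple regret of pure exploration *at the same time*.

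**Our contributions.** We call an algorithm *$\epsilon$-accurate* if $\mathbb E R(\hat\pi)\le\epsilon$ for every admissible reward parameter. Let $J$ be the number of convex pieces of the context set, defined in Section 2.

- We give a polynomial-time $\epsilon$-accurate algorithm whose exploration regret is $\tilde O(J/\epsilon)$ for two actions and $\tilde O(\sqrt{Jd}/\epsilon)$ for any fixed number of actions. It uses $\tilde O(d/\epsilon^2)$ samples and needs no margin, gap or diversity condition (Theorem 4.2).
- We prove that both rates are optimal up to logarithmic factors. So a third action changes the dependence on $d$ from logarithmic to $\sqrt d$ (Theorem 5.2).
- We identify the price in samples. Our algorithm pays a factor $K^2$, and so must any algorithm that beats the passive regret $d/\epsilon$ by a large constant (Theorem 5.2).
- We show that the gain requires recruitment. Picking the best of polynomially many random arrivals saves only logarithmic factors (Theorem 3.2).

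## 2 RELATED WORK

We work with the following SCLBs. The context set is a disjoint union of convex sets $\mathcal X_1,\dots,\mathcal X_J$, called *strata*. The strata and a feature map $\phi:\mathcal X\times[K]\to\mathbb R^d$ are known, and $\phi(\cdot,a)$ is affine on each stratum. The mean rewards are $f_a(x)=\phi(x,a)^\top\theta^\star\in[0,1]$. We scale so that $\|\theta^\star\|\le1$ and $\|\phi(x,a)\|\le L$. Observations have independent, mean-zero, 1-subgaussian noise. The learner may query any pair in $\mathcal X\times[K]$ any number of times. It may also draw contexts from $p$ without observing rewards.

For example, covariates that range over a box, with one linear model per action, give $J=1$. A categorical covariate multiplies $J$ by its number of levels. Every finite context set fits the model with singleton strata.

Earlier work on choosing contexts controls the quality of the final policy. Besides Brunskill et al. (2026), it includes Deng et al. (2011), Minsker et al. (2016) and Hu et al. (2024). Shahverdikondori et al. (2026) give tight simple-regret rates for finitely many unrelated contexts. We know of no earlier bound below the passive $\tilde O(d/\epsilon)$ on the worst-case exploration regret of an $\epsilon$-accurate algorithm. Under passive sampling, Li et al. (2022) and Krishnamurthy et al. (2023) prove conflicts between cumulative regret and *instance-optimal* policy learning. Our guarantees are minimax, so they are consistent with those results.

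Passive learners can explore for free when the contexts are diverse or the optimal features span $\mathbb R^d$ (Kannan et al., 2018; Hao et al., 2020; Bastani et al., 2021). Those bounds depend on eigenvalues or gaps and do not improve the minimax rate. In self-directed classification, choosing the order of examples reduces the number of mistakes (Goldman and Sloan, 1994; Diakonikolas et al., 2023). There the labels are noiseless and fully revealed.

We use several existing ideas.

- Mixing a safe point with an exploratory one is standard in safe linear bandits (e.g., Khezeli and Bitar, 2020). There the safe point is given, whereas ours must be found and may not exist.
- Our regression stage combines the layered elimination of Auer (2002) with reward-free planning as in Zanette et al. (2021).
- Our multiscale search follows Levin's work-investment strategy (see Goldreich, 2017). We use cutting planes to bound wrong predictions, as in Maass and Turán (1994).
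- Our geometric lemma is a relative of the plank theorems of Bang (1951) and Kadets (2005). The closest result is by Akopyan and Karasev (2012, Corollary 3.3). It implies that if a convex body is partitioned according to which of $K$ affine functions is largest, then some cell contains a copy of the body scaled by $1/K$.

## 3 APPROACH OVERVIEW

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_{A}=(v^\top Av)^{1/2}$. A number is *dyadic* if it lies in $\{1,\frac12,\frac14,\dots\}$. The notation $\tilde O$ hides polylogarithmic factors in $d,K,J,L,1/\epsilon$ and $T$. The symbols $c_0,c_1,C$ denote positive absolute constants, and $\iota\ge1$ is a logarithmic confidence parameter. We often use that each gap $\Delta_a$ is convex on each stratum.

We begin with a standard fact about successive elimination (Even-Dar et al., 2006). The cost of examining a single context does not depend on $d$.

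**Lemma 3.1 (Testing one context).** *For a context $x$ and a dyadic $s$, there is a procedure $\mathrm{Test}(x,s)$ that returns a set $G\subseteq[K]$ and a leader $c\in G$. It uses $O(K\iota/s^2)$ samples. With probability at least $1-2K\log_2(2/s)e^{-\iota}$, its regret is $O(K\iota/s)$ and*

$$b\in G\ \Rightarrow\ \Delta_b(x)\le2s,\qquad b\notin G\ \Rightarrow\ f_c(x)-f_b(x)>s. \tag{1}$$

In contrast, a learner that depends on random arrivals pays for every dimension, even on a very regular instance. Say that an algorithm *screens $M$ candidates* if, in each round that it decides to play, it receives $M$ fresh draws from $p$ and must use one of them. Passive sampling is the case $M=1$.

**Theorem 3.2.** *There is a feature map with $K=2$ and $J=1$, on a Euclidean ball with $p$ uniform, for which the following holds whenever $\epsilon\le c_0/\sqrt d$. Every $\epsilon$-accurate algorithm has $\mathbb ET\ge c_0d/\epsilon^2$ for some $\theta^\star$. If the algorithm screens $M$ candidates and $\log(2M)\le c_0d$, then for some $\theta^\star$,*

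$$\mathbb E\,\mathrm{Reg}\ge\frac{c_0\,d}{\epsilon\log^2(2M)}.$$

To get around this barrier, suppose we know one context $z$ at which action $b$ is best by a margin $\tau$. We call $z$ an *anchor* for $b$. Let $y$ be a context in the same stratum with $\Delta_b(y)\le h$, where $h\ge\tau$. For $\eta=\tau/(2h)$, action $b$ is still optimal at $x=z+\eta(y-z)$. Moreover,

$$f_b(y)=\frac{f_b(x)-(1-\eta)f_b(z)}{\eta}. \tag{2}$$

So we can measure $f_b(y)$ with no regret, at the price of amplifying the noise by about $h/\tau$.

This price is affordable. An elimination algorithm whose surviving actions have gap at most $h$ needs estimates of accuracy only $\Theta(h)$. It therefore needs about $(d/h^2)(h/\tau)^2=d/\tau^2$ samples at every level $h$. With two actions, anchors of margin $\tau\approx\epsilon$ can be found by testing random contexts. If one action has no such anchor, the other is already a good policy.

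With three or more actions, anchors with a margin may not exist. Two actions can be nearly identical, so that neither wins by a margin anywhere, and yet at least one of them must be learned. Playing either one indiscriminately can cost order $\epsilon$ per sample, or $d/\epsilon$ in total. Such near-ties can occur at many scales and can vary with the context. The next section handles them.

## 4 MAIN RESULT

The following lemma replaces the margin. For every context, some near-optimal action becomes *exactly* optimal on all its prescribed near-optimal contexts once they are contracted toward a suitable anchor by the factor $1/(2K)$. The proof is an extremal argument in the style of Bang (1951).

**Lemma 4.1 (Anchor lemma).** *Let $f_1,\dots,f_K$ be affine functions on a convex set $\mathcal C$, with gaps $\Delta_a$, and let $\tau\ge0$. For each $a$, let $V_a\subseteq\mathcal C$ be a finite, possibly empty, set on which $\Delta_a\le\tau$. For every $y\in\mathcal C$ one can compute in polynomial time an action $b$ and a point $z\in\mathcal C$ such that*

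$$\Delta_b(y)\le\tau,\qquad\Delta_b(z)=0,\qquad\Delta_b\Big(z+\frac{v-z}{2K}\Big)=0\quad\text{for all }v\in V_b.$$

*Proof.* Define

$$\rho(a,c):=\max\big(\{0\}\cup\{f_c(v)-f_a(v):v\in V_a\}\big)\in[0,\tau],\qquad\Psi(c):=Kf_c(y)+\sum_{a}\rho(a,c).$$

Let $b$ maximize $\Psi$. For every $c$ we have $Kf_c(y)\le\Psi(c)\le\Psi(b)\le Kf_b(y)+K\tau$. Hence $\Delta_b(y)\le\tau$.

Let $B=\{a:\rho(a,b)>0\}$, and note that $b\notin B$. For $a\in B$, let $v_a\in V_a$ attain $\rho(a,b)$. Put

$$n=K+|B|\le2K-1,\qquad z=\frac1n\Big(Ky+\sum_{a\in B}v_a\Big).$$

For every $c$,

$$\Psi(c)\ge Kf_c(y)+\sum_{a\in B}(f_c-f_a)(v_a)+\rho(b,c),\qquad \Psi(b)=Kf_b(y)+\sum_{a\in B}(f_b-f_a)(v_a).$$

Subtracting gives $0\ge n(f_c-f_b)(z)+\rho(b,c)$. Since $\rho(b,c)\ge0$, we get $(f_c-f_b)(z)\le0$. Since $n\le 2K-1$, we also get $(2K-1)(f_c-f_b)(z)+(f_c-f_b)(v)\le0$ for all $v\in V_b$. These are the two remaining claims. $\square$

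Algorithm 1 builds on this lemma. Its two subroutines are specified in Appendix B.

> **Algorithm 1: Anchored-SCLB**
>
> **Input:** accuracy $\epsilon\in(0,1)$. Let $\tau$ be the largest dyadic number at most $\epsilon/64$.
>
> 1. Set $U\leftarrow\mathcal X$. This is the set of contexts on which $\hat\pi$ is still undefined.
> 2. Repeat for $\log_2(1/\tau)$ epochs:
>    - Let $\mu=p(\cdot\mid U)$, sampled by rejection. If $\lceil\iota/\tau\rceil$ consecutive draws from $p$ ever miss $U$, go to Step 3.
>    - Run $\mathrm{Anchors}(\mu)$ to select some actions in each stratum, with an anchor for each.
>    - Run $\mathrm{Learn}(\mu)$, which measures rewards through (2) and defines $\hat\pi$ on part of $U$. Remove that part from $U$.
> 3. Set $\hat\pi=1$ on $U$ and return $\hat\pi$.

**Theorem 4.2.** *Let $\bar d=\max\{d,JK^3\}$. For every SCLB with $J$ strata and every $p$, Algorithm 1 is $\epsilon$-accurate, uses at most $\tilde O(K^2\bar d/\epsilon^2)$ samples, and satisfies*

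$$\mathbb E\,\mathrm{Reg}\le\begin{cases}\tilde O(J/\epsilon)&\text{if }K=2,\\[2pt] \tilde O\big(K^{7/2}\sqrt{J\bar d}\,/\epsilon\big)&\text{if }K\ge3.\end{cases}$$

*It uses polynomially many arithmetic operations and draws from $p$.*

*Proof sketch.* Section 3 gave the idea for $K=2$. For $K\ge3$, fix a tolerance $\gamma\le\tau$ for the regret per sample.

The subroutine Anchors tests random contexts for two defects. The first is a context at which no selected action is near-optimal. We repair it with Lemma 4.1. The rewards that the lemma needs are unknown, so we guess them with a cutting-plane method and test only the resulting anchor.

The second defect is a contracted context at which the anchored action $b$ loses to some action $c$ by more than $\gamma$. We add the responsible point to $V_b$ and discard the anchor. We contract twice as strongly as Lemma 4.1 requires, so each such point more than doubles the largest value of $f_c-f_b$ on $V_b$. Hence only $\tilde O(JK^2)$ defects occur. Finding and repairing them costs $\tilde O(JK^5/\gamma)$ regret.

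The subroutine Learn then takes $\tilde O(K^2d/\epsilon^2)$ samples, with regret $\tilde O(\gamma)$ each on average. Balancing the two costs gives the theorem. The full proof is in Appendix B. $\square$

We note three features of the algorithm.

- **No knowledge of $p$.** It only draws from $p$, and the number of draws does not depend on the size of the support.
- **Dimension-free search.** Anchors never looks at the features. Apart from logarithms, $d$ affects it only through the choice of $\gamma$.
- **Free learning for two actions.** When $K=2$, with high probability *every* sample taken by Learn uses an optimal action.

For a fixed budget, the theorem takes the following form.

**Corollary 4.3.** *For every $T$, there is a polynomial-time algorithm that takes $T$ samples and satisfies both*

$$\mathbb E\,\mathrm{Reg}\le\tilde O\big(K^{5/2}\sqrt{JT}\big)\qquad\text{and}\qquad\mathbb ER(\hat\pi)\le\tilde O\Big(K\sqrt{\bar d/T}\Big).$$

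Passive sampling has minimax cumulative regret $\tilde\Theta(\sqrt{dT})$. For fixed $K$, active sampling replaces the dimension by the number of strata.

## 5 ACTIVE VS PASSIVE SAMPLING

We now show that the rates in Theorem 4.2 are optimal. Most of our lower bounds use one family of instances.

**Definition 5.1.** In the *ball geometry*, $\mathcal X$ is the unit Euclidean ball of $\mathbb R^m$ and $p$ is uniform. In the *simplex geometry*, $\mathcal X=\mathrm{conv}\{e_1,\dots,e_m\}$ and $p$ is uniform on the vertices. Let $\sigma$ be uniform on $\{\pm1\}^m$ and let $\omega=24\epsilon$. There are two kinds of actions, with at least one of each:

- A *baseline* action has mean $1/2$.
- An *informative* action $a$ has mean $1/2+\omega\langle\sigma,x\rangle-g_a$.

The offsets $g_a\ge0$ are independent of $\sigma$, and the smallest is $0$.

**Theorem 5.2.** *Let $\epsilon\le c_0$ and $d\ge4J$. For each statement below there is a triple $(\mathcal X,\phi,p)$, with standard Gaussian noise, on which it holds for every $\epsilon$-accurate algorithm. The algorithm may know $p$ and choose contexts freely.*

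*(a) If $K=2$, then with $J$ strata, $\sup_{\theta^\star}\mathbb E\,\mathrm{Reg}\ge c_0J/\epsilon$.*

*(b) If $K\ge3$, then with $J$ strata, $\sup_{\theta^\star}\mathbb E\,\mathrm{Reg}\ge c_0\sqrt{Jd}/\epsilon$.*

*(c) For any $K\ge2$, with one stratum,*

$$\sup_{\theta^\star}\mathbb E\,\mathrm{Reg}\le\frac{d-1}{32\epsilon}\quad\Longrightarrow\quad\sup_{\theta^\star}\mathbb ET\ge\frac{(K-1)^2(d-1)}{64\epsilon^2}.$$

Part (b) explains why a third action matters. The learner must sample a pair of nearly identical actions about $d/\epsilon^2$ times. It cannot tell which is better if they differ by about $\epsilon/\sqrt d$. Part (c) shows that the factor $K^2$, which comes from the contraction in Lemma 4.1, is inherent.

For fixed $K$, and up to logarithmic factors, the minimax costs of $\epsilon$-accuracy are as follows. In each row, one algorithm attains both entries.

| Context sampling | Samples | Exploration regret |
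|---|---|---|
| Passive | $d/\epsilon^2$ | $d/\epsilon$ |
| Active, $K\ge3$ | $d/\epsilon^2$ | $\sqrt{Jd}/\epsilon$ |
| Active, $K=2$ | $d/\epsilon^2$ | $J/\epsilon$ |

When $J$ is of order $d$, as in a tabular problem, the three rows agree. On the ball of Theorem 3.2, active sampling saves at most logarithmic factors in samples, yet it lowers the exploration regret by a factor $\tilde\Omega(d)$.

## 6 DISCUSSION

Active context sampling leaves the minimax number of samples unchanged, but it lowers the minimax regret of collecting them by a polynomial factor. We determined this factor for every fixed number of actions.

There are two main limitations. First, the learner must be able to query contexts with prescribed covariates, and to do so repeatedly. Theorem 3.2 and the dependence on $J$ in Theorem 5.2 show that screening or a highly fragmented context set is not enough. Second, we do not know the optimal power of $K$ in the exploration regret, and we expect that $K^{7/2}$ can be improved.

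Our algorithm is also sequential and relies on exact linearity, and we have not evaluated it empirically. It would be useful to know how much of the gain survives with few batches or under misspecification.

## A ORGANIZATION OF APPENDIX SECTIONS

Appendix B specifies the subroutines and proves Lemma 3.1, Theorem 4.2 and Corollary 4.3. Appendix C proves Theorems 3.2 and 5.2.

## B OMITTED PROOFS OF THE UPPER BOUNDS

### B.1 Standard results

*Proof of Lemma 3.1.* Run rounds with widths $w=1,\frac12,\dots,s$. In round $w$, sample each surviving action $\lceil128\iota/w^2\rceil$ times. Discard the actions whose sample mean is more than $3w/2$ below the largest. Return the final survivors, with the empirical best of the last round as leader.

With the stated probability, every sample mean in round $w$ is accurate to within $w/8$. Then no optimal action is discarded, and the empirical gaps are accurate to within $w/4$. Consequently:

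- An action discarded in round $w$ has gap above $5w/4\ge5s/4$.
- A survivor of round $w$ has gap at most $7w/4$.
- The leader has gap at most $s/4$.

This gives (1). Every action sampled in round $w$ has gap at most $7w/2$, so the round has regret $O(K\iota/w)$. Summing over rounds gives both cost bounds. $\square$

We use the cutting-plane method in the following form.

**Theorem B.1 (Vaidya, 1996, restated).** *There is a deterministic procedure that repeatedly proposes a point of $\mathbb R^D$ and receives a linear function, called a cut. Suppose some cube of side $\beta<1$ in $[-1,2]^D$ has the property that each cut is smaller everywhere on the cube than at the corresponding proposal. Then the number of cuts is $O(D\log(2D/\beta))$. Each proposal takes polynomial time.*

### B.2 Parameters and failures

If $K\ge3$, let $\gamma$ be the largest dyadic number at most $\tau\sqrt{JK^3/\bar d}$. If $K=2$, let $\gamma=\tau$. In both cases $\gamma\le\tau$. Set

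$$r=\frac1{4K},\qquad q=\log_2\frac2\gamma,\qquad n_s=\Big\lceil\frac{qs\iota}{\gamma}\Big\rceil,\qquad\alpha=\frac{r\tau}{96\sqrt\iota},\qquad\mathcal H=\Big\{1,\frac12,\dots,16\tau\Big\}.$$

There are $q$ dyadic numbers in $[\gamma,1]$. We call the elements of $\mathcal H$ *levels*.

Anchors returns sets $S_j\subseteq[K]$ of selected actions, and anchors $z_{j,b}\in\mathcal X_j$ for $b\in S_j$. For $y\in\mathcal X_j$, $b\in S_j$ and $h\in\mathcal H$, define

$$u_h(y,b)=z_{j,b}+\frac{\tau}{4h}(y-z_{j,b}),\qquad x_h(y,b)=z_{j,b}+r\big(u_h(y,b)-z_{j,b}\big).$$

The two defects are measured by

$$\Delta_S(y)=\min_{b\in S_j}\Delta_b(y),\qquad W(y)=\max\big\{\Delta_b(x_h(y,b)):\ b\in S_j,\ h\in\mathcal H,\ \Delta_b(u_h(y,b))\le\tau\big\}.$$

An empty minimum is $1$ and an empty maximum is $0$.

Along the way we name certain events as *failures*. Each opportunity for a failure has conditional probability at most $2K(q+2)e^{-\iota/2}$, given that there was no earlier failure. The first two kinds are:

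- **(F1)** A call to Test violates the conclusions of Lemma 3.1. All calls have $s\ge\gamma/4$.
- **(F2)** Rejection sampling gives up although $p(U)>\tau$. This has probability at most $e^{-\iota}$ per requested draw.

Lemmas B.2–B.4 concern runs without failures. Their counting arguments also apply to any run up to its first failure.

### B.3 Finding anchors when $K\ge3$

Start with all $S_j$ empty, and with empty lists $V_{j,b}$. An *audit* draws $n_s$ contexts from $\mu$ for each dyadic $s\in[\gamma,1]$. It examines each draw $y\in\mathcal X_j$ at scale $s$ as follows.

- **Coverage check, if $s\ge4\tau$.** Run $\mathrm{Test}(y,s)$. If $G\cap S_j=\emptyset$, then $y$ is a *coverage witness*. Call $\mathrm{Repair}(y,c)$, where $c$ is the leader.
- **Safety check, if $s\le\tau$.** For each $b\in S_j$ and $h\in\mathcal H$, run $\mathrm{Test}(u_h(y,b),\tau)$ and $\mathrm{Test}(x_h(y,b),s)$. If the first keeps $b$ and the second discards it, then $u_h(y,b)$ is a *safety witness*. Add it to $V_{j,b}$ and remove $b$ from $S_j$.

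After handling a witness, start a new audit with fresh draws. Return when an audit finds no witness.

Repair uses one copy of the procedure in Theorem B.1 per stratum. That copy persists throughout the call to Anchors. Its proposals are tables with $3K^2q$ rows and $K$ columns, where row $i$ guesses the mean rewards at the $i$-th witness found in the stratum.

A table defines affine functions $\hat f_a$ on the simplex of formal convex combinations of the witnesses. Each formal combination also names an actual context in the stratum. At a fixed combination, $\hat f_a$ is a linear function of the table, so differences of such values can serve as cuts.

$\mathrm{Repair}(y,c)$ performs the following steps with the current proposal. After any cut, it obtains a new proposal and returns to Step 1.

1. If $\hat f_{a'}(v)-\hat f_a(v)>3\tau$ for some $a,a'$ and $v\in V_{j,a}$, cut with this difference.
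2. Apply Lemma 4.1 to $\hat f$, $y$ and the lists $V_{j,a}$, with tolerance $3\tau$, to get $(b,z)$. If $b\in S_j$, cut with $\hat f_b(y)-\hat f_c(y)$.
3. Run $\mathrm{Test}(x,\gamma/4)$ at $x=z$ and at $x=z+2r(v-z)$ for each $v\in V_{j,b}$. If a test discards $b$ and has leader $c'$, cut with $\hat f_b(x)-\hat f_{c'}(x)$.
4. Add $b$ to $S_j$, set $z_{j,b}=z$, and return.

We add one kind of failure.

- **(F3)** In an audit, one of the sets $\{\Delta_S>2s\}$ and $\{W>2s\}$ has $\mu$-mass above $\gamma/(qs)$, but all $n_s$ draws at scale $s$ miss it. For each set, this has probability at most $e^{-\iota}$.

**Lemma B.2.** *Anchors uses $\tilde O(JK^5/\gamma^2)$ samples and has regret $\tilde O(JK^5/\gamma)$. Its output satisfies*

$$\Delta_b(z_{j,b})\le\gamma/2\ \text{ for }b\in S_j,\qquad\mathbb E_\mu\big[\Delta_S\mathbf 1\{\Delta_S>8\tau\}\big]\le4\gamma,\qquad\mathbb E_\mu W\le6\gamma. \tag{3}$$

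*Proof.* By (1), every $v\in V_{j,a}$ has $\Delta_a(v)\le2\tau$. The list $V_{j,b}$ does not change while $b\in S_j$. So Step 3 ensures that whenever $b\in S_j$, its anchor $z$ satisfies

$$\Delta_b(z)\le\gamma/2,\qquad\Delta_b\big(z+2r(v-z)\big)\le\gamma/2\quad\text{for all }v\in V_{j,b}. \tag{4}$$

*Counting witnesses.* Let $u$ be a safety witness for $b$ in stratum $j$. Let $c$ be the leader of the test that discarded $b$, and put $g=f_c-f_b$. By (1),

$$(1-r)g(z)+rg(u)>\gamma. \tag{5}$$

Since $g(z)\le\gamma/2$, this gives $g(u)>\gamma/(2r)\ge\gamma$. For each $v$ already in $V_{j,b}$, (4) gives

$$(1-r)g(z)=\big[(1-2r)g(z)+2rg(v)\big]+rg(z)-2rg(v)\le\gamma-2rg(v).$$

Together with (5), this yields $g(u)>2g(v)$.

Thus, along the witnesses with a given triple $(j,b,c)$, the value of $g$ starts above $\gamma$ and more than doubles each time. Since $g\le1$, there are at most $q$ of them. So $|V_{j,b}|\le Kq$, and each stratum has at most $K^2q$ safety witnesses.

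Each coverage witness enlarges $S_j$ before the next audit begins, and only safety witnesses shrink it. Each stratum therefore has at most $K^2q+K$ coverage witnesses. In particular, the table has enough rows.

*Counting cuts.* Fix a stratum and a finite initial part of the run. Let the *true table* list the true mean rewards at the witnesses found so far, with zeros in the unused rows. Consider the cube of tables within $\gamma/8$ of it in every entry. On this cube, each difference $\hat f_a(x)-\hat f_{a'}(x)$ is within $\gamma/4$ of its true value. The three kinds of cuts then satisfy the following bounds.

| Cut | At the proposal | On the cube |
|---|---|---|
| Step 1 | $>3\tau$ | $\le2\tau+\gamma/4$ |
| Step 2 | $\ge-3\tau$, by Lemma 4.1 | $<-4\tau+\gamma/4$, by (1) |
| Step 3 | $\ge0$, by Lemma 4.1 and $2r=1/(2K)$ | $<0$, by (1) |

In each case the cut is smaller on the cube than at the proposal. Theorem B.1, with $D=3K^3q$, bounds the number of cuts by $\tilde O(K^3)$ per stratum.

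*Costs.* Each pass through Repair ends in a cut or in Step 4, so there are $\tilde O(JK^3)$ passes. Each runs at most $Kq+1$ tests at scale $\gamma/4$. This totals $\tilde O(JK^5/\gamma^2)$ samples and $\tilde O(JK^5/\gamma)$ regret.

There are $\tilde O(JK^2)$ audits. For each $s$, an audit runs $\tilde O(Ks/\gamma)$ tests, all at scales at least $s$. So an audit uses $\tilde O(K^2/\gamma^2)$ samples and has regret $\tilde O(K^2/\gamma)$. The total is within the claimed bounds.

*The output.* Consider the last audit. By (1), a draw with $\Delta_S>2s$ at a scale $s\ge4\tau$ would have produced a witness. So would a draw with $W>2s$ at a scale $s\le\tau$. Since (F3) did not occur, each of these sets has mass at most $\gamma/(qs)$.

Splitting the range of $\Delta_S$ into intervals $(2s,4s]$ gives

$$\mathbb E_\mu\big[\Delta_S\mathbf 1\{\Delta_S>8\tau\}\big]\le\sum_{s\ge4\tau}4s\cdot\frac{\gamma}{qs}\le4\gamma.$$

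Convexity and (4) give $W\le\tau$. The same splitting, over $s\in[\gamma,\tau]$, then gives $\mathbb E_\mu W\le2\gamma+4\gamma$. $\square$

### B.4 Finding anchors when $K=2$

Start with all $S_j$ empty. An audit draws $n_s$ contexts from $\mu$ for each dyadic $s\in[\tau,1]$, and runs $\mathrm{Test}(y,s)$ on each. If $y\in\mathcal X_j$ and $G=\{b\}$ with $b\notin S_j$, then add $b$ to $S_j$, set $z_{j,b}=y$, and start a new audit.

When an audit adds nothing, replace each empty $S_j$ by $\{1\}$ and return. Those strata need no anchor, because Learn never samples in a stratum with $|S_j|=1$.

**Lemma B.3.** *This procedure uses $\tilde O(J/\tau^2)$ samples and has regret $\tilde O(J/\tau)$. At each anchor $z_{j,b}$, action $b$ beats the other action by more than $\tau$. Moreover, $\mathbb E_\mu\Delta_S\le6\tau$.*

*Proof.* There are at most $2J+1$ audits. Each uses $\tilde O(1/\tau^2)$ samples and has regret $\tilde O(1/\tau)$. The margin follows from (1).

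Let $W'(y)=|f_1(y)-f_2(y)|$ if the better action at $y$ has no anchor in the stratum of $y$, and let $W'(y)=0$ otherwise. For $K=2$, we take (F3) to refer to the sets $\{W'>2s\}$. A draw in such a set at scale $s$ would add an anchor. So after the last audit, $\mu(W'>2s)\le\tau/(qs)$ for all dyadic $s\ge\tau$. As before, $\mathbb E_\mu W'\le2\tau+4\tau$. Finally, the returned sets satisfy $\Delta_S\le W'$. $\square$

### B.5 Learning from anchors

Each $y\in U\cap\mathcal X_j$ has a candidate set $A(y)$. Initially $A(y)=S_j$, or $\{1\}$ if $S_j$ is empty. A context may be *deferred* to the next epoch. It is *open* if it has not been deferred and $|A(y)|\ge2$.

For each level $h\in\mathcal H$ in decreasing order, Learn sets $\eta=r\tau/(4h)$ and does the following.

1. **Plan.** Set $\Sigma=I$. Call an open $y$ *uncertain* if $\|\phi(y,b)\|_{\Sigma^{-1}}>\alpha$ for some $b\in A(y)$. Draw contexts from $\mu$. Whenever a draw is uncertain, append one such pair $(y,b)$ to the plan and add $\phi(y,b)\phi(y,b)^\top$ to $\Sigma$. Stop after $\lceil2q\iota\rceil$ consecutive draws that are not uncertain.
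2. **Measure.** For each planned pair $(y,b)$, play $b$ once at $x_h(y,b)$ and once at $z_{j,b}$. Call the rewards $Y$ and $Y'$, and set $\tilde Y=(Y-(1-\eta)Y')/\eta$. Let $\hat\theta=\Sigma^{-1}\sum\phi(y,b)\tilde Y$, where the sum is over the plan.
3. **Eliminate.** Defer every context that is still uncertain. For every other open $y$, delete from $A(y)$ each action whose predicted reward $\phi(y,b)^\top\hat\theta$ is more than $h/4$ below the largest prediction in $A(y)$.

At the end, let $\hat\pi(y)$ be the smallest element of $A(y)$ for each $y$ that was not deferred. The sets $A(y)$ and $U$ are evaluated on demand from the stored $S_j$, $\Sigma$ and $\hat\theta$.

Each addition to the plan multiplies $\det\Sigma$ by more than $1+\alpha^2$. After $n$ additions, $\det\Sigma\le(1+nL^2/d)^d$. So the plan always has $\tilde O(d/\alpha^2)=\tilde O(K^2d/\tau^2)$ pairs, and the number of planning draws obeys the same bound.

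The plan is fixed before its rewards are observed. By (2), each $\tilde Y$ has mean $f_b(y)$ and is subgaussian with variance proxy $2/\eta^2$. For a fixed vector $v$, the error $v^\top(\hat\theta-\theta^\star)$ has two parts:

- a bias $-v^\top\Sigma^{-1}\theta^\star$, of size at most $\|v\|_{\Sigma^{-1}}$;
- a centered subgaussian term, with variance proxy at most $2\|v\|^2_{\Sigma^{-1}}/\eta^2$.

So if $\|v\|_{\Sigma^{-1}}\le\alpha$, then with probability at least $1-2e^{-\iota}$,

$$|v^\top(\hat\theta-\theta^\star)|\le\alpha\big(1+2\sqrt\iota/\eta\big)\le3\alpha\sqrt\iota/\eta=h/8. \tag{6}$$

Call $y$ *misestimated* at this level if it is open, is not uncertain, and violates (6) with $v=\phi(y,b)$ for some $b\in A(y)$. The expected $\mu$-mass of such contexts is at most $2Ke^{-\iota}$. The last two kinds of failure are:

- **(F4)** Planning stops while the uncertain contexts have mass above $1/(2q)$. For each matrix $\Sigma$ reached, this has probability at most $e^{-\iota}$.
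- **(F5)** The contexts misestimated at some level have mass above $e^{-\iota/2}$, or a later planning draw in the same epoch lands among them. Markov's inequality bounds the probability of the first event by $2Ke^{-\iota/2}$. Otherwise, the second has probability at most $qe^{-\iota/2}$ per draw.

**Lemma B.4.** *Learn defers at most half of the mass of $\mu$, and*

$$\mathbb E_{y\sim\mu}\big[\Delta_{\hat\pi(y)}(y)\,\mathbf 1\{y\text{ is not deferred}\}\big]\le\mathbb E_\mu\Delta_S+8\tau+qe^{-\iota/2}.$$

*Every pair $(y,b)$ planned at level $h$, with $y\in\mathcal X_j$, satisfies $|S_j|\ge2$ and $\Delta_b(y)\le\Delta_S(y)+h$.*

*Proof.* There are at most $q$ levels, and each defers mass at most $1/(2q)$.

Consider a context $y\in\mathcal X_j$ with $S_j\neq\emptyset$ that was neither deferred nor misestimated before level $h$. We claim that at the start of level $h$, the set $A(y)$ contains a best action of $S_j$ at $y$, and all its members are within $h$ of that action.

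This holds for $h=1$. A singleton candidate set keeps the property. Otherwise, suppose (6) holds at level $h$. Then the best action trails the largest prediction by at most $h/4$, so it survives. Every survivor is within $h/4+h/4=h/2$ of it. The claim follows by induction.

The claim gives the statement about planned pairs, since (F5) did not occur. After the last level, it gives $\Delta_{\hat\pi(y)}(y)\le\Delta_S(y)+8\tau$. This inequality is trivial when $S_j=\emptyset$. The misestimated contexts contribute at most their total mass, which is at most $qe^{-\iota/2}$. $\square$

### B.6 Proof of Theorem 4.2

*Samples and failures.* For $K\ge3$, the choice of $\gamma$ gives $JK^5/\gamma^2\le4K^2\bar d/\tau^2$. So for every $K$, a run without failures uses $\tilde O(K^2\bar d/\epsilon^2)$ samples.

Up to the first failure, the numbers of samples, draws, operations and opportunities for failure are at most some $Q$ that is polynomial in $d,K,J,1/\epsilon,\log(2+L)$ and $\iota$. We make the algorithm abort, with an arbitrary output, if it would exceed any bound that holds for runs without failures. Take

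$$\iota=C\log\big(2dKJ(1+L)/\epsilon\big)$$

with $C$ large. Then $qe^{-\iota/2}\le\tau$, and the probability of any failure is at most $\tau/Q$. Runs with failures therefore add at most $\tau$ to both $\mathbb ER(\hat\pi)$ and $\mathbb E\,\mathrm{Reg}$.

*Accuracy.* Lemmas B.2 and B.3 give $\mathbb E_\mu\Delta_S\le12\tau$. By Lemma B.4, an epoch that starts with the set $U$ adds at most $21\tau\,p(U)$ to the simple regret, and it at least halves $p(U)$. The final set $U$ has mass at most $\tau$. Hence

$$\mathbb ER(\hat\pi)\le42\tau+\tau+\tau\le\epsilon.$$

*Exploration regret for $K=2$.* A planned pair $(y,b)$ lies in a stratum where both actions have anchors. So $\Delta_S(y)=0$ and $\Delta_b(y)\le h$. Let $c$ be the other action. Then

$$(f_c-f_b)(x_h(y,b))\le-(1-\eta)\tau+\eta h\le-\tau/2+r\tau/4<0.$$

Action $b$ is also optimal at its anchor, so Learn has zero regret. Lemma B.3, summed over epochs, gives $\tilde O(J/\epsilon)$.

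*Exploration regret for $K\ge3$.* Consider a pair $(y,b)$ planned at level $h$. The sample at the anchor has regret at most $\gamma/2$. For the sample at $x_h(y,b)$ there are two cases.

- Suppose $\Delta_S(y)\le h$. Then $\Delta_b(y)\le2h$, and convexity gives $\Delta_b(u_h(y,b))\le\gamma/2+\tau/2\le\tau$. So the regret is at most $W(y)$.
- Suppose $\Delta_S(y)>h$. Then $\Delta_S(y)>8\tau$ and $\Delta_b(y)\le2\Delta_S(y)$. By convexity, the regret is at most $\gamma/2+2\eta\Delta_S(y)\le\gamma/2+\Delta_S(y)$.

The regret of Learn is therefore at most the sum, over all planning draws $y$, of

$$\gamma+W(y)+\Delta_S(y)\mathbf 1\{\Delta_S(y)>8\tau\}.$$

This nonnegative function is fixed before Learn starts, and (3) bounds its $\mu$-mean by $11\gamma$. The draws are fresh, and their number is always $\tilde O(K^2d/\tau^2)$. Adding the regret of Anchors and summing over epochs gives

$$\mathbb E\,\mathrm{Reg}\le\tilde O\Big(\frac{JK^5}{\gamma}+\frac{K^2d\,\gamma}{\tau^2}\Big)=\tilde O\Big(\frac{K^{7/2}\sqrt{J\bar d}}{\epsilon}\Big).\qquad\square$$

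*Proof of Corollary 4.3.* Take $\epsilon$ to be $K\sqrt{\bar d/T}$ times a polylogarithmic factor large enough that Algorithm 1 uses at most $T$ samples. If $\epsilon\ge1$, skip the algorithm and output any policy. Spend the remaining rounds at one fixed context, running a $K$-armed bandit algorithm with regret $\tilde O(\sqrt{KT})$ (Lattimore and Szepesvári, 2020). Substituting $\epsilon$ into Theorem 4.2 gives the bounds. $\square$

## C OMITTED PROOFS OF THE LOWER BOUNDS

Throughout, the noise is standard Gaussian, and probabilities average over the prior. Histories include the learner's internal randomness and its draws from $p$. In every instance below, the mean rewards lie in $[0,1]$ once $c_0$ is small, and rescaling gives $\|\theta^\star\|\le1$ with $L=O(\sqrt d)$.

We use three standard facts.

- Mutual information is at most the average KL divergence to any fixed reference law.
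- The KL divergence between two laws of the history is half the expected sum of the squared differences between the queried means.
- By Pinsker's inequality, the posterior mean $\bar\sigma$ of $\sigma$ given a history $\mathcal F$ satisfies

$$\mathbb E\bar\sigma_i^2\le2I(\sigma_i;\mathcal F). \tag{7}$$

### C.1 Many informative samples are necessary

**Lemma C.1.** *In either geometry of Definition 5.1, let $N$ be the number of samples of informative actions, and let $n=\lfloor m/(64\omega^2)\rfloor$. If $\mathbb ER(\hat\pi)\le\epsilon$ under the prior, then $\mathbb P(N\ge n)\ge1/2$.*

*Proof.* Let $\mathcal F$ be the history up to the $n$-th informative sample or the end of the run, whichever comes first. Condition on the offsets and on all signs except $\sigma_i$. By independence, this can only increase the information about $\sigma_i$. Comparing with the law in which $\sigma_i=0$ gives

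$$I(\sigma_i;\mathcal F)\le\frac{\omega^2}2\,\mathbb E\sum_tx_{t,i}^2,$$

where the sum is over the informative samples in $\mathcal F$. Since $\|x_t\|\le1$, (7) gives $\mathbb E\|\bar\sigma\|^2\le n\omega^2\le m/64$. So $Z:=\|\bar\sigma\|/\sqrt m\in[0,1]$ satisfies $\mathbb EZ\le1/8$.

The gap of a baseline action is $\omega\langle\sigma,x\rangle_+$. The gap of an informative action is at least $\omega\langle\sigma,x\rangle_-$. So the posterior expected gap of any action at $x$ is at least

$$\frac\omega2\Big(\mathbb E\big[|\langle\sigma,x\rangle|\ \big|\ \mathcal F\big]-|\langle\bar\sigma,x\rangle|\Big).$$

We average this over $x\sim p$.

- On the simplex, the average is $\frac\omega2(1-\|\bar\sigma\|_1/m)\ge\frac\omega2(1-Z)$.
- On the ball, rotation invariance gives $\frac\omega2\sqrt m\,\mathbb E|\xi|\,(1-Z)$, where $\xi$ is one coordinate of $x\sim p$. Here $\mathbb E\xi^2=1/(m+2)$ and $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Hölder's inequality then gives $\sqrt m\,\mathbb E|\xi|\ge1/3$.

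In both cases the average is at least $\frac\omega6(1-Z)=4\epsilon(1-Z)$.

On the event $\{N<n\}$, the output is determined by $\mathcal F$. Hence $\epsilon\ge4\epsilon\big(\mathbb P(N<n)-\mathbb EZ\big)$, which gives $\mathbb P(N<n)\le3/8$. $\square$

### C.2 Proof of Theorem 3.2

Use the ball geometry with $m=d-1$, one baseline action and one informative action. The remaining feature is a constant. Lemma C.1 gives the bound on $\mathbb ET$.

Now suppose the algorithm screens $M$ candidates, and let $\Lambda=\log(2M)$. We use concentration on the ball: a 1-Lipschitz function of $x\sim p$ is subgaussian about its mean with variance proxy $C/m$ (Vershynin, 2018, Section 5.2).

Let $D_t$ be the KL divergence of the posterior of $\sigma$ from its prior after $\min\{t,T\}$ rounds. This is a nonnegative submartingale. For each candidate $x$, the variable $\langle\sigma,x\rangle$ is $O(1)$-subgaussian. Taking the maximum over $M$ candidates gives $\mathbb E\langle\sigma,x_t\rangle^2\le C\Lambda$. Comparing with the law in which $\sigma=0$, we get $\mathbb ED_t\le C\omega^2\Lambda t$.

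Let $n_1=\lfloor c_1m/(\omega\Lambda)^2\rfloor$. We choose $c_1$ small and then $c_0$ smaller still, so that $1\le n_1\le n$. By Doob's inequality, with probability at least $3/4$,

$$D_t\le4Cc_1m/\Lambda\qquad\text{for all }t\le n_1. \tag{8}$$

After round $t$, the posterior expected gaps of the two actions at $x$ are $\omega\psi_+(x)$ and $\omega\psi_-(x)$, where $\psi_\pm(x)$ is the posterior mean of $\langle\sigma,x\rangle_\pm$. By symmetry and the computation in Lemma C.1, both $\psi_+$ and $\psi_-$ have $p$-mean at least $1/6$.

Under the prior, $\mathbb Ee^{\lambda|\langle\sigma,u\rangle|}\le2e^{\lambda^2/2}$ for every unit vector $u$. The Donsker–Varadhan inequality therefore bounds the posterior mean of $|\langle\sigma,u\rangle|$ by $\sqrt{2(D_t+\log2)}$. This is a Lipschitz constant for $\psi_\pm$.

By concentration, the minimum of $\psi_\pm$ over both signs and the next $M$ candidates has conditional expectation at least

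$$\frac16-C\sqrt{(D_t+1)\Lambda/m}.$$

This is at least $1/12$ when $D_t$ satisfies the bound in (8), because $\Lambda\le c_0d$. For each $t<n_1$, Lemma C.1 and (8) show that, with probability at least $1/4$, round $t+1$ is played and $D_t$ satisfies that bound. Hence

$$\mathbb E\,\mathrm{Reg}\ge\frac{n_1\omega}{48}=\Omega\Big(\frac{d}{\epsilon\Lambda^2}\Big).\qquad\square$$

### C.3 Proof of Theorem 5.2

*Reduction to one stratum.* For (a) and (b), take $J$ independent copies of a simplex instance, each with $p$-mass $1/J$. A copy needs $m$ features for $\sigma$ and at most three intercepts. So any $m\le\lfloor d/J\rfloor-3$ is allowed.

Given an algorithm for $J$ strata, place one real instance in a uniformly random stratum and simulate the others. Under the prior, the resulting one-stratum algorithm has expected simple regret at most $\epsilon$ and expected exploration regret $\mathbb E\,\mathrm{Reg}/J$. It therefore suffices to prove a lower bound for one stratum and multiply it by $J$.

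Let $n$, $N$ and $\mathcal F$ be as in Lemma C.1. Since $\epsilon\le c_0$, we have $n\ge1$.

*Part (a).* Take $m=1$ and one informative action. The laws of $\mathcal F$ under $\sigma=1$ and $\sigma=-1$ have KL divergence at most $2n\omega^2\le1/32$. So they are within $1/8$ in total variation, and each is within $1/16$ of their mixture. Hence $\mathbb P(N\ge n\mid\sigma=-1)\ge7/16$. When $\sigma=-1$, each informative sample has regret $\omega$. Thus

$$\mathbb E\,\mathrm{Reg}\ge\frac7{32}n\omega=\Omega(1/\epsilon).$$

*Part (b).* Take $m=\lfloor d/J\rfloor-3\ge d/(5J)$. Let actions $2$ and $3$ be informative, and let all others be baseline actions. Draw $\zeta$ uniformly from $\{2,3\}$. Give action $\zeta$ the offset $g=1/(4\sqrt n)$, and give the other informative action the offset $0$.

The laws of $\mathcal F$ under the two values of $\zeta$ have KL divergence at most $ng^2/2=1/32$. So each is again within $1/16$ of their mixture.

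Let $E_a$ be the event that $N\ge n$ and at least half of the first $n$ informative samples use action $a$. Lemma C.1 gives $\mathbb P(E_2)+\mathbb P(E_3)\ge1/2$. Therefore

$$\mathbb P(E_\zeta)=\frac12\sum_{a\in\{2,3\}}\mathbb P(E_a\mid\zeta=a)\ge\frac12\Big(\frac12-\frac18\Big)=\frac3{16}.$$

On $E_\zeta$, the regret is at least $gn/2=\sqrt n/8=\Omega(\sqrt m/\epsilon)$. Multiplying by $J$ gives $\Omega(\sqrt{Jd}/\epsilon)$.

*Part (c).* Use the simplex with $m=d-1$, with $p$ uniform on its vertices and $\sigma$ uniform on $\{\pm1\}^m$. Now set $\omega=4\epsilon$. Let $\beta_1=-1,\dots,\beta_K=1$ be equally spaced. Writing $v=\langle\sigma,x\rangle\in[-1,1]$, define

$$f_k(x)=\frac12+\omega\beta_kv-\frac{\omega\beta_k^2}2=\frac12+\frac\omega2\big(v^2-(v-\beta_k)^2\big).$$

This is an SCLB with $\phi(x,k)=(\beta_kx,\ \frac12-\frac12\omega\beta_k^2)$ and $\theta^\star=(\omega\sigma,1)$, up to rescaling. Some $\beta_{k'}$ lies within $1/(K-1)$ of $v$, so

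$$(v-\beta_k)^2\le\frac{2\Delta_k(x)}{\omega}+\frac1{(K-1)^2}.$$

Let $\mathcal F$ now be the whole history. We may assume $\mathbb ET<\infty$. Use the reference law in which action $k$ always has mean $\frac12+\frac12\omega\beta_k^2$. This mean differs from $f_k(x)$ by $\omega\beta_k(v-\beta_k)$. Hence

$$I(\sigma;\mathcal F)\le\omega\,\mathbb E\,\mathrm{Reg}+\frac{\omega^2\,\mathbb ET}{2(K-1)^2}. \tag{9}$$

At the vertex $e_i$, action $k$ has gap $\frac\omega2(\sigma_i-\beta_k)^2$. Its posterior mean is at least $\frac\omega2(1-\bar\sigma_i^2)$. So $\epsilon$-accuracy forces $\mathbb E\|\bar\sigma\|^2\ge m/2$. By independence of the signs and (7),

$$I(\sigma;\mathcal F)\ge\sum_iI(\sigma_i;\mathcal F)\ge m/4.$$

If $\mathbb E\,\mathrm{Reg}\le m/(32\epsilon)$, then the first term on the right of (9) is at most $m/8$. The second term must then be at least $m/8$, which gives $\mathbb ET\ge(K-1)^2m/(64\epsilon^2)$. $\square$
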